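\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

\title{An Elementary Proof of Directional Convergence\\ in Two-Homogeneous Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar and Haupt proved that, under gradient flow from a small non-branching initialization, the weights of a two-homogeneous neural network either shrink toward zero or, while still small, approximately align with a Karush-Kuhn-Tucker (KKT) point of the neural correlation function. Their proof rests on two results from o-minimal geometry: an unbounded Kurdyka-\L{}ojasiewicz inequality and a chain rule for definable functions. This paper gives a short, self-contained proof that uses neither. It consists of one compactness lemma, applied twice, and the monotonicity of a Rayleigh quotient. The full theorem follows, with its definability hypotheses removed, and so do its versions for separable networks and for saddle points.
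\end{abstract}

\section{Introduction}

The scale at which a neural network is initialized shapes what gradient descent learns. At large scales the network stays close to its linearization \citep{jacot,chizat}. At small scales the weights can rotate substantially before their norm, or the loss, changes by a visible amount. \citet{maennel} described this early alignment for two-layer ReLU networks.

Rigorous accounts followed. \citet{boursier} give a quantitative analysis of two-layer (leaky) ReLU networks, under conditions on the data and on individual neurons. \citet{tsoy} treat two-layer networks with a smoothed ReLU, using a \L{}ojasiewicz inequality. \citet{kh24} cover definable two-homogeneous networks, smooth or not, with arbitrary data, and \citet{kh25} treat higher orders of homogeneity when the gradient is locally Lipschitz.

The theorem of \citet{kh24} is our subject, and theirs is the only proof we know in that generality. It shows that the direction of an auxiliary flow traces a curve of finite length. This takes the unbounded Kurdyka-\L{}ojasiewicz (KL) inequality of \citet{ji}, on which \citet{kh25} also rely. Differentiating along the non-smooth flow takes the chain rule of \citet{davis}, which comes from the stratification theory of \citet{bolte}. It is natural to ask whether the theorem needs any of this machinery.

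\section{Our Contributions}

We prove the main theorem of \citet[Theorem 5.1]{kh24} using only real analysis and the basic properties of the Clarke subdifferential. It appears below as Theorem~\ref{thm:init}, without any definability assumption. Two observations replace the two o-minimal tools.
\begin{itemize}
\item \emph{A limit point is enough.} The theorem describes the weights at a time that we may choose. The auxiliary flow therefore only has to accumulate at a KKT direction. For this, its angular speed need only be square integrable, which follows at once from monotonicity. The KL inequality and the length estimate disappear.
\item \emph{Uniqueness replaces the chain rule.} The theorem already assumes that the auxiliary flow is unique. Gradient flows of smoothed objectives must then converge to it, and it inherits their ascent inequality. The convergence comes from the same lemma that handles the training dynamics.
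\end{itemize}
A few more lines give the other two convergence results of that paper, for separable networks (Corollary~\ref{cor:sep}) and near saddle points (Theorem~\ref{thm:saddle}).

Several ingredients are borrowed. From \citet{kh24} we keep the comparison of the rescaled weights with the auxiliary flow, and the monotone quotient. The compactness lemma and its proof go back to \citet{filippov}, whom they also follow. Working with limit points is how \citet{lyuli} treated the late phase of training, and Rayleigh quotients are a standard tool for homogeneous gradient flows \citep{hynd,bungert}. Mollifying a non-smooth objective \citep{ermoliev} and passing an energy inequality to a limit of approximations \citep{rossi} are also standard. Our contribution is to see that, under the hypotheses of the theorem, these elementary devices suffice.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $B$ for the closed unit ball. For a locally Lipschitz $f:\R^k\to\R$, the Clarke subdifferential $\partial f(w)$ is the convex hull of all limits of gradients $\nabla f(w_j)$, where $w_j\to w$ through points of differentiability. For a set $A$, let $\partial f(A)=\bigcup_{w\in A}\partial f(w)$. We use three textbook facts \citep[Chapter 2]{clarke}.
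\begin{itemize}
\item[(P1)] $\partial f(w)$ is nonempty, compact and convex. It lies in $KB$ if $f$ is $K$-Lipschitz near $w$.
\item[(P2)] Given $w$ and $\rho>0$, we have $\partial f(w')\subseteq\partial f(w)+\rho B$ for all $w'$ near $w$. In particular, $\partial f$ has a closed graph.
\item[(P3)] $\partial(-f)=-\partial f$ and $\partial(f_1+f_2)\subseteq\partial f_1+\partial f_2$.
\end{itemize}
Suppose that $f$ is also \emph{two-homogeneous}, meaning $f(cw)=c^2f(w)$ for $c\ge0$. If $K$ is its Lipschitz constant on $B$, then by scaling it is $Kr$-Lipschitz on $rB$. Moreover, for $c>0$ and $g\in\partial f(w)$,
\begin{equation}\label{eq:hom}
\partial f(cw)=c\,\partial f(w),\qquad w^\top g=2f(w),\qquad \|g\|\le K\|w\|.
\end{equation}
For gradients, the two identities follow by differentiating $f(cw)=c^2f(w)$ in $w$ and in $c$, and they survive limits and convex combinations. The inequality follows from (P1).

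A \emph{solution} of a differential inclusion is a locally absolutely continuous curve that satisfies it for almost every (a.e.) $t\ge0$. A unit vector $\hat u$ is a \emph{KKT point} of $\max_{\|u\|^2=1}f(u)$ if $\lambda\hat u\in\partial f(\hat u)$ for some $\lambda\in\R$. It is \emph{non-negative} if $f(\hat u)\ge0$.

\section{Problem Setup}

Fix training data $\{x_i,y_i\}_{i=1}^n$ and a network $\HH(x;w)$ with weights $w\in\R^k$. Let $h(w)=(\HH(x_i;w))_{i=1}^n$ be the vector of outputs and $y$ the vector of labels. Training follows
\begin{equation}\label{eq:train}
\dot w\in-\partial L(w),\qquad w(0)=\delta w_0,\qquad\text{where } L(w)=\sum_{i=1}^n\ell(\HH(x_i;w),y_i).
\end{equation}
Our assumptions are those of \citet{kh24} with definability deleted.

\begin{assumption}\label{as:loss}
The loss $\ell(\hat y,y)$ has a locally Lipschitz derivative in $\hat y$.
\end{assumption}

\begin{assumption}\label{as:net}
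For each $x$, the map $w\mapsto\HH(x;w)$ is locally Lipschitz and two-homogeneous.
\end{assumption}

The constants are also theirs. For $p\in\R^n$, put $\ell'(p,y)=(\nabla_{\hat y}\ell(p_i,y_i))_{i=1}^n$. Let $\beta=\max_{\|w\|=1}\|h(w)\|$, choose $\hat\beta$ so that
\begin{equation}\label{eq:beta}
\|\ell'(p,y)-\ell'(0,y)\|\le\hat\beta\|p\|\quad\text{whenever }\|p\|\le\beta,
\end{equation}
and set $\tilde\beta=\hat\beta\beta+\|\ell'(0,y)\|$. The theorem divides by $\beta\tilde\beta$, so this product is understood to be positive.

The \emph{neural correlation function} (NCF) is $\N(u)=-\ell'(0,y)^\top h(u)$. It is locally Lipschitz and two-homogeneous. For square and logistic losses it is a positive multiple of $y^\top h(u)$. The auxiliary flow mentioned above is
\begin{equation}\label{eq:ncf}
\dot u\in\partial\N(u),\qquad u(0)=w_0 .
\end{equation}

\begin{definition}[\citealp{kh24}, after \citealp{lyu21}]
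The vector $w_0$ is \emph{non-branching} for $\N$ if \eqref{eq:ncf} has exactly one solution on $[0,\infty)$.
\end{definition}

\section{Main Results}

\subsection{Directional Convergence Near Initialization}\label{sec:init}

\begin{theorem}\label{thm:init}
Let Assumptions \ref{as:loss} and \ref{as:net} hold, and let $w_0$ be a unit vector that is non-branching for $\N$. There is $\eta>0$ with the following property. For every $\epsilon>0$ there are $C>1$ and $\overline\delta>0$ such that, for all $\delta\in(0,\overline\delta)$, every solution of \eqref{eq:train} satisfies
\[
\|w(t)\|\le\sqrt C\,\delta\quad\text{for all }t\in[0,\overline T],\qquad\text{where }\overline T=\frac{\ln C}{4\beta\tilde\beta},
\]
together with one of the following alternatives:
\begin{itemize}
\item[(i)] $\|w(\overline T)\|\ge\delta\eta$ and $w(\overline T)^\top\hat u/\|w(\overline T)\|\ge1-\epsilon$, where $\hat u$ is a non-negative KKT point of $\max_{\|u\|^2=1}\N(u)$;
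\item[(ii)] $\|w(\overline T)\|\le\delta\epsilon$.
\end{itemize}
The constant $\eta$, the choice of alternative and the point $\hat u$ depend only on the solution of \eqref{eq:ncf}.
\end{theorem}

\citet{kh24} take $\epsilon\in(0,\eta)$, and have $1-(1+\frac{3}{2\eta})\epsilon$ in (i) and $2\delta\epsilon$ in (ii). Their statement is therefore contained in this one. Note that one time $\overline T$ serves all small $\delta$ and all solutions, and that one point $\hat u$ serves all $\epsilon$.

\subsubsection{Proof Sketch of Theorem \ref{thm:init}}

The proof has two lemmas and is given in full in Appendix~\ref{app:init}. In both lemmas, $\N$ may be any locally Lipschitz two-homogeneous function, $w_0\ne0$ is non-branching for $\N$, and $u$ is the solution of \eqref{eq:ncf}.

For $\sigma\in(0,1]$, call an absolutely continuous curve $v$ a \emph{$\sigma$-solution} if $v(0)=w_0$ and
\[
\dot v(t)\in\cconv\partial\N\big(v(t)+\sigma B\big)+\sigma B\qquad\text{for a.e. }t\in[0,1/\sigma],
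\]
where $\cconv$ denotes the closed convex hull.

\begin{lemma}\label{lem:stab}
For each $T>0$, we have $\max_{t\in[0,T]}\|v(t)-u(t)\|\to0$ as $\sigma\to0$, uniformly over all $\sigma$-solutions $v$.
\end{lemma}

We first apply this to the gradient flows of mollifications of $\N$, and obtain $\frac{d}{dt}\N(u)\ge\|\dot u\|^2$. Some hypothesis is needed for such an inequality, since a general Lipschitz function can move the wrong way along its own subgradient flow \citep{daniilidis}. Here non-branching is that hypothesis. The inequality makes the bounded quantity $\N(u)/\|u\|^2$ grow at least as fast as the squared angular speed of $u$, which leads to the second lemma.

\begin{lemma}\label{lem:kkt}
Either $u(t)\to0$ as $t\to\infty$, or $\inf_{t\ge0}\|u(t)\|>0$ and every limit point of $u(t)/\|u(t)\|$ as $t\to\infty$ is a non-negative KKT point of $\max_{\|u\|^2=1}\N(u)$.
\end{lemma}

We then apply Lemma~\ref{lem:stab} to $w/\delta$, which is a $\sigma$-solution for small $\delta$. It remains to pick a time at which $u$ is small or points nearly along $\hat u$.

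For definable $\N$, \citet[Lemma 5.3]{kh24} show along the way that there is only one limit point. We neither use nor reprove that fact. Whenever it holds, our $\hat u$ is their limiting direction, and our proof works for every sufficiently large $\overline T$.

\subsubsection{A Corollary for Separable Neural Networks}

When the network is a sum of subnetworks, such as single neurons, the conclusion holds for all of them at once.

\begin{corollary}\label{cor:sep}
In the setting of Theorem~\ref{thm:init}, let $w=(w_1,\dots,w_H)$ and $\HH(x;w)=\sum_{i=1}^H\HH_i(x;w_i)$, where each $\HH_i$ satisfies Assumption~\ref{as:net} and has NCF $\N_i$. Then $\eta$, $C$ and $\overline\delta$ can be chosen so that the norm bound holds and each block $w_i(\overline T)$ satisfies (i) or (ii), with $\N_i$ in place of $\N$.
\end{corollary}

\subsection{Directional Convergence Near Saddle Points}\label{sec:saddle}

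Now let $w=(w_n,w_z)$ and $\HH(x;w)=\HH_n(x;w_n)+\HH_z(x;w_z)$, where both terms satisfy Assumption~\ref{as:net} and have output vectors $h_n$ and $h_z$. We consider the square loss
\[
L(w_n,w_z)=\tfrac12\|h_n(w_n)+h_z(w_z)-y\|^2
\]
near a point $(\overline w_n,0)$. The symbols $\partial_{w_n}$ and $\partial_{w_z}$ denote subdifferentials in one block with the other held fixed.

\begin{assumption}\label{as:saddle}
There are $\gamma,\kappa>0$ such that $(w_n-\overline w_n)^\top g\le\kappa\|w_n-\overline w_n\|^2$ whenever $\|w_n-\overline w_n\|\le\gamma$ and $g\in-\partial_{w_n}L(w_n,0)$.
\end{assumption}

This covers every saddle point considered by \citet{kh24}. If $\HH_n$ has a locally Lipschitz gradient, the inequality holds at any critical point by Cauchy-Schwarz. Otherwise they assume it.

\begin{theorem}\label{thm:saddle}
Let Assumption~\ref{as:saddle} hold, put $\N_z(u)=(y-h_n(\overline w_n))^\top h_z(u)$, and let $\zeta_z$ be a unit vector that is non-branching for $\N_z$. There are $\eta,M_2>0$ with the following property. For every $\epsilon>0$ there are $C>1$ and $\overline\delta>0$ such that, for all $\delta\in(0,\overline\delta)$ and all unit vectors $\zeta_n$, every solution of
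\[
\dot w_n\in-\partial_{w_n}L,\qquad \dot w_z\in-\partial_{w_z}L,\qquad w_n(0)=\overline w_n+\delta\zeta_n,\qquad w_z(0)=\delta\zeta_z
\]
satisfies $\|w_n(t)-\overline w_n\|^2+\|w_z(t)\|^2\le C\delta^2$ on $[0,\overline T]$, where $\overline T=(\ln C)/M_2$. Moreover, $w_z(\overline T)$ satisfies (i) or (ii) of Theorem~\ref{thm:init}, with $\N_z$ in place of $\N$.
\end{theorem}

The only new step is to check that $w_z/\delta$ is a $\sigma$-solution; see Appendix~\ref{app:saddle}.

\section{Conclusions and Future Directions}

Early directional convergence in two-homogeneous networks follows from homogeneity and from uniqueness of the NCF flow, with no appeal to o-minimal geometry. Like the original proof, ours uses compactness and gives no explicit value of $\overline\delta$. It would be useful to find conditions on general two-homogeneous networks that yield explicit thresholds, as \citet{boursier} do for two-layer networks.

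\appendix

\section{Proofs Omitted from Section \ref{sec:init}}\label{app:init}

\subsection{Proof of Lemma \ref{lem:stab}}

Let $v_j$ be $\sigma_j$-solutions with $\sigma_j\to0$. It suffices to find a subsequence that converges to $u$ uniformly on bounded intervals. By \eqref{eq:hom}, $\|\dot v_j\|\le K(\|v_j\|+1)+1$ a.e.\ on $[0,1/\sigma_j]$. Gr\"onwall's inequality therefore bounds $v_j$ and $\dot v_j$ on each bounded interval, uniformly for large $j$. By Arzel\`a-Ascoli, a subsequence converges uniformly on bounded intervals to a locally Lipschitz curve $v$ on $[0,\infty)$, with $v(0)=w_0$.

Fix $\rho>0$ and a time $t$ at which $v$ is differentiable. By (P1) and (P2), there is $\tau>0$ such that, for all large $j$ in the subsequence,
\[
\dot v_j(s)\in\partial\N(v(t))+2\rho B\qquad\text{for a.e. }s\in[t,t+\tau].
\]
This set is closed and convex, so it contains the averages $(v_j(s)-v_j(t))/(s-t)$ for $s\in(t,t+\tau]$. Letting $j\to\infty$, then $s\downarrow t$, then $\rho\to0$ gives $\dot v(t)\in\partial\N(v(t))$. Thus $v$ solves \eqref{eq:ncf}, and $v=u$ because $w_0$ is non-branching. \qed

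\subsection{Proof of Lemma \ref{lem:kkt}}

\textbf{Ascent.} Let $\N_\sigma=\N*\phi_\sigma$, where $\phi_\sigma$ is a smooth probability density supported in $\sigma B$. Then $\N_\sigma$ is smooth, $\N_\sigma\to\N$ locally uniformly as $\sigma\to0$, and
\[
\nabla\N_\sigma(w)=(\nabla\N*\phi_\sigma)(w)\in\cconv\partial\N(w+\sigma B).
\]
This field grows at most linearly, so $\dot v=\nabla\N_\sigma(v)$, $v(0)=w_0$ has a global solution, and it is a $\sigma$-solution. For $t<s$, the ordinary chain rule and Cauchy-Schwarz give
\[
\N_\sigma(v(s))-\N_\sigma(v(t))=\int_t^s\|\dot v\|^2\ge\frac{\|v(s)-v(t)\|^2}{s-t}.
\]
Let $\sigma\to0$ using Lemma~\ref{lem:stab}, divide by $s-t$, and let $s\downarrow t$. Since $u$ and $\N(u)$ are locally Lipschitz in time, we get
\begin{equation}\label{eq:ascent}
\frac{d}{dt}\N(u)\ge\|\dot u\|^2\qquad\text{a.e.}
\end{equation}

\textbf{Monotonicity.} By \eqref{eq:hom}, $\|\dot u\|\le K\|u\|$, so $u$ never vanishes. Put
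\[
\theta=\frac{u}{\|u\|},\qquad q=\N(\theta)=\frac{\N(u)}{\|u\|^2},\qquad g=\frac{\dot u}{\|u\|}.
\]
Both $\theta$ and $q$ are locally Lipschitz. For a.e.\ $t$, \eqref{eq:hom} gives $g\in\partial\N(\theta)$ and $\theta^\top g=2q$. Differentiating and using \eqref{eq:ascent},
\begin{equation}\label{eq:polar}
\frac{d}{dt}\ln\|u\|=2q,\qquad \dot\theta=g-2q\theta,\qquad \dot q\ge\|g\|^2-4q^2=\|\dot\theta\|^2 .
\end{equation}
As $\N$ is bounded on the sphere, $q$ is nondecreasing with a finite limit $q_\infty$, and $\int_0^\infty\|\dot\theta\|^2<\infty$. The sign of $q$ is eventually constant, so $\|u\|$ is eventually monotone. Hence either $u\to0$ or $\inf_t\|u(t)\|>0$. In the second case $q_\infty\ge0$, since otherwise $\ln\|u\|\to-\infty$.

\textbf{Limit points.} Suppose $t_j\to\infty$ and $\theta(t_j)\to\hat u$, so that $\N(\hat u)=q_\infty$. By Cauchy-Schwarz, $a_j=\int_{t_j}^{t_j+1}\|\dot\theta\|$ tends to $0$. Choose $s_j\in[t_j,t_j+1]$ at which $g\in\partial\N(\theta)$ and \eqref{eq:polar} hold and $\|\dot\theta(s_j)\|\le a_j$. Since also $\|\theta(s_j)-\theta(t_j)\|\le a_j$, we have $\theta(s_j)\to\hat u$ and
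\[
\partial\N(\theta(s_j))\ni g(s_j)=\dot\theta(s_j)+2q(s_j)\theta(s_j)\longrightarrow2q_\infty\hat u .
\]
By (P2), $2q_\infty\hat u\in\partial\N(\hat u)$, so $\hat u$ is a KKT point. \qed

\subsection{Proof of Theorem \ref{thm:init}}

\textbf{The weights stay small.} Wherever $L$ is differentiable,
\[
w^\top\nabla L(w)=\frac{d}{dc}L(cw)\Big|_{c=1}=2\,\ell'(h(w),y)^\top h(w).
\]
The right side is continuous, so it equals $w^\top g$ for every $w$ and every $g\in\partial L(w)$. While $\|w\|\le1$, we have $\|h(w)\|\le\beta\|w\|^2$ and, by \eqref{eq:beta}, $\|\ell'(h(w),y)\|\le\tilde\beta$. A solution of \eqref{eq:train} then satisfies $\frac{d}{dt}\|w\|^2\le4\beta\tilde\beta\|w\|^2$ a.e. Hence
\begin{equation}\label{eq:norm}
\|w(t)\|\le\delta e^{2\beta\tilde\beta t}\qquad\text{as long as the right side is below }1.
\end{equation}

\textbf{The rescaled weights follow $u$.} Write $L+\N=\Phi\circ h$, where $\Phi(p)=\sum_i\ell(p_i,y_i)-\ell'(0,y)^\top p$. For $r\le1$, the map $h$ is $O(r)$-Lipschitz on $rB$. It sends $rB$ into $\beta r^2B$, where $\Phi$ is $\hat\beta\beta r^2$-Lipschitz by \eqref{eq:beta}. So $L+\N$ is $K_1r^3$-Lipschitz on $rB$, for a constant $K_1$. Applying (P1) and (P3) to $-L=\N-(L+\N)$ gives
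\[
-\partial L(w)\subseteq\partial\N(w)+K_1\|w\|^3B\qquad\text{for }\|w\|<1 .
\]
By \eqref{eq:hom}, while \eqref{eq:norm} applies, $v=w/\delta$ satisfies $\dot v\in\partial\N(v)+K_1\delta^2e^{6\beta\tilde\beta t}B$. Thus, for any given $\sigma$, every such $v$ is a $\sigma$-solution once $\delta$ is small enough. By Lemma~\ref{lem:stab}, for each fixed $T$,
\begin{equation}\label{eq:limit}
w(T)/\delta\to u(T)\quad\text{as }\delta\to0,\quad\text{uniformly over solutions of \eqref{eq:train}.}
\end{equation}

\textbf{Choice of the time.} We use Lemma~\ref{lem:kkt}. If $u\to0$, set $\eta=1$ and, given $\epsilon$, choose $\overline T\ge1$ with $\|u(\overline T)\|<\epsilon$. Otherwise set $\eta=\frac12\inf_t\|u(t)\|>0$ and fix a limit point $\hat u$ of $u/\|u\|$. It exists because the sphere is compact, and it is a non-negative KKT point. Given $\epsilon$, choose $\overline T\ge1$ with
\[
\|u(\overline T)\|>\eta\qquad\text{and}\qquad u(\overline T)^\top\hat u/\|u(\overline T)\|>1-\epsilon .
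\]
In both cases put $C=e^{4\beta\tilde\beta\overline T}$. For $\delta<1/\sqrt C$, the norm bound follows from \eqref{eq:norm}. By \eqref{eq:limit}, the strict inequalities for $u(\overline T)$ also hold for $w(\overline T)/\delta$ when $\delta$ is small enough. This gives (ii) in the first case and (i) in the second. \qed

\subsection{Proof of Corollary \ref{cor:sep}}

Since $\N(u)=\sum_i\N_i(u_i)$, the definition of the subdifferential gives $\partial\N(u)=\prod_i\partial\N_i(u_i)$. So each block $u_i$ solves the inclusion for $\N_i$. It is the only solution from $u_i(0)$, because substituting another would give a second solution of \eqref{eq:ncf}. A block that starts at $0$ stays there, and Lemma~\ref{lem:kkt} applies to the rest.

Let $I$ be the set of blocks that do not tend to $0$. Choose $\eta>0$ smaller than $\inf_t\|u_i(t)\|$ for all $i\in I$. Choose $t_j\to\infty$ along which $u_i/\|u_i\|$ converges for all $i\in I$; the limits $\hat u_i$ are non-negative KKT points. For $\overline T=t_j$ with $j$ large, we have $u_i(\overline T)^\top\hat u_i/\|u_i(\overline T)\|>1-\epsilon$ for $i\in I$, and $\|u_i(\overline T)\|<\epsilon$ for $i\notin I$. Now apply \eqref{eq:norm} and \eqref{eq:limit} as before. \qed

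\section{Proofs Omitted from Section \ref{sec:saddle}}\label{app:saddle}

\subsection{Proof of Theorem \ref{thm:saddle}}

Expanding the square gives $L(w_n,w_z)=L(w_n,0)-\N_z(w_z)+R(w_n,w_z)$, where
\[
R(w_n,w_z)=\big(h_n(w_n)-h_n(\overline w_n)\big)^\top h_z(w_z)+\tfrac12\|h_z(w_z)\|^2 .
\]
Consider the ball of radius $r\le1$ about $(\overline w_n,0)$. There $h_n-h_n(\overline w_n)$ has size $O(r)$ and Lipschitz constant $O(1)$, while $h_z$ has size $O(r^2)$ and Lipschitz constant $O(r)$. So $R$ is $K_2r^2$-Lipschitz on this ball, for a constant $K_2$.

Put $Z=\|w_n-\overline w_n\|^2+\|w_z\|^2$. While $Z<\min(1,\gamma^2)$, (P1) and (P3) give
\[
\dot w_n\in-\partial_{w_n}L(w_n,0)+K_2ZB,\qquad \dot w_z\in\partial\N_z(w_z)+K_2ZB .
\]
Assumption~\ref{as:saddle}, together with \eqref{eq:hom} for $\N_z$, now yields $\dot Z\le aZ$ with $a=2\kappa+2K+4K_2$. Hence $Z(t)\le2\delta^2e^{at}$ as long as the right side is below $\min(1,\gamma^2)$. During that time $v=w_z/\delta$ satisfies
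\[
\dot v\in\partial\N_z(v)+2K_2\delta e^{at}B,\qquad v(0)=\zeta_z .
\]
For any given $\sigma$, it is therefore a $\sigma$-solution for $\N_z$ and $\zeta_z$ once $\delta$ is small enough. By Lemma~\ref{lem:stab}, the limit \eqref{eq:limit} holds for $w_z$, uniformly over $\zeta_n$ and over solutions, where $u$ is now the flow of $\N_z$ from $\zeta_z$.

Choose $\eta$ and $\overline T\ge1$ as in the last step of the proof of Theorem~\ref{thm:init}, which gives (i) or (ii). Finally, set $M_2=a+\ln2$ and $C=e^{M_2\overline T}$. Then $C\ge2e^{a\overline T}$, so $Z\le C\delta^2$ on $[0,\overline T]$ for all small $\delta$. \qed

\end{document}
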